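# Limits of hybrid splitting criteria for decision trees in stationary data streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—A hybrid splitting criterion splits a leaf of an online decision tree as soon as one of several impurity measures indicates a clear winner. This paper determines how far this idea can be taken for binary splits, with a fixed number of classes and a fixed number of at least three attributes. The quantity studied is the worst-case number of data elements needed to make a split when every undominated attribute is at Wasserstein distance at least γ from all other attributes. For the hybrid of the Gini index and the misclassification error, this number is infinite for small γ. For the best finite family of smooth impurity measures, its order is γ⁻⁶ if the usual bound C/√n is used, and γ⁻⁴ if any statistically valid criterion is allowed. For the best finite families of arbitrary concave measures, the exponents drop to 4 and 2, up to a power of ln(1/γ). In both cases every power above one is attainable and no power below one is. An infinite family attains the optimal order γ⁻², so no finite hybrid matches it. The families attaining the upper bounds are asymmetric in the classes, and the finite nonsmooth ones are very large.**

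***Index Terms*—Data stream, decision trees, impurity measure, hybrid splitting criterion, lower bound**

## I. Introduction

An online decision tree has to decide whether the sample $S$ of $n$ elements collected in a leaf is large enough to choose a splitting attribute. Since the work of Domingos and Hulten [1], this has usually been done by comparing the gains $\Delta g_i(S)$ of an impurity measure $g$. The $i$-th attribute is chosen if

$$\Delta g_i(S)-\max_{j\ne i}\Delta g_j(S)>\frac{C_0}{\sqrt n}. \tag{1}$$

Rigorous bounds for such comparisons were derived in [2], and the bias of the estimated gains was treated in [3]. A leaf in which two attributes have almost equal gains may nevertheless wait for a very long time. A remedy proposed in [4], and developed by Jaworski, Duda and Rutkowski in [5], is the *hybrid* criterion. Condition (1) is checked for the Gini index and for the misclassification error, and one success is enough. In the simulations of [5], hybrid trees grew faster and were more accurate than trees using either component.

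This suggests two ways of going further: adding more impurity measures, and replacing (1) by a better test. The present paper establishes the limits of both.

Recent work concerns the calibration of the Gini bound [6], validity under repeated testing [7] and penalties for tree size [8]. Zimmermann [9] characterized, through the ratio of second derivatives, how two impurity measures differ in their preferences between splits. To our knowledge, no lower bound on the sample size of hybrid criteria has been given.

Let $N(\gamma)$ be the worst-case sample size needed to make a split on streams with separation at least $\gamma$. Both notions are defined in Section II. For $K\ge2$ classes and $D\ge3$ binary attributes, the contribution can be summarized as follows.

- The hybrid criteria of [5] have $N(\gamma)=\infty$ for small $\gamma$. No other valid test based on the same two measures repairs this (Theorem 1).
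- With finitely many smooth measures, condition (1) needs order $\gamma^{-6}$ elements, and every valid criterion needs order $\gamma^{-4}$ (Theorem 1). Cubic polynomials attain both orders (Corollary 2).
- With finitely many arbitrary concave measures, condition (1) cannot attain $O(\gamma^{-4}\ln(1/\gamma))$, and no valid criterion attains $O(\gamma^{-2}\ln^{1-\varepsilon}(1/\gamma))$ (Theorem 2 and Corollary 1).
- For every $\varepsilon>0$, a finite family is constructed which attains $O(\gamma^{-4}\ln^{1+\varepsilon}(1/\gamma))$ with condition (1), and $O(\gamma^{-2}\ln^{1+\varepsilon}(1/\gamma))$ with a data-dependent bound (Corollary 3).
- An infinite family attains $O(\gamma^{-2})$, which no valid criterion improves (Theorem 4).

Several ideas are borrowed from other areas. Two-point distributions at distance $\gamma$ can have moments that differ only by order $\gamma^3$. This fact and its converse are known from mixture estimation [10], [11], and they are responsible for the exponent 6. Related instability of sums of test functions was studied in [12], [13].

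The main results, Theorem 2 and Corollary 3, concern nonsmooth measures, to which moment matching does not apply. The lower bound uses the square summability of martingale increments, in the spirit of the differentiability theorems in [14, Ch. VIII]. The construction uses orthogonal corrections at successive scales, an idea from Nash [15] and Assouad [16] (see also [17]), together with the standard device of dyadic grids shifted by one third.

*Remark 1:* As in [5], guarantees refer to each fixed $n$. The lower bounds for valid criteria also cover sequential procedures with total error probability at most $\delta$, since these can be truncated at $n$. Tie-breaking rules that accept a merely near-optimal attribute give a different guarantee and are not considered.

Section II introduces the model. Section III contains the lower bounds and Section IV the criteria which attain them. Section V gives a numerical example, and conclusions are drawn in Section VI.

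## II. A General Form of Hybrid Splitting Criteria

The numbers $K\ge2$, $D\ge3$ and $0<\delta\le1/10$ are fixed. A *stream* $P$ is a distribution of $D$ binary attributes and a class, from which data elements are drawn independently.

Let $\pi$ be the class distribution, a point of the probability simplex. The $i$-th attribute defines a probability measure $\mu_i$ on the simplex. Its atoms are the class distributions in the children, and its weights are the probabilities of the children. Thus $\mu_i$ has at most two atoms and has mean $\pi$.

An *impurity measure* is a continuous concave function $g$ on the simplex. Its gain is

$$\Delta g_i=g(\pi)-\int g\,d\mu_i ,$$

and $\Delta g_i(S)$ is the same quantity for the empirical distribution. Adding an affine function to $g$ changes no gain.

A *criterion* maps each sample, possibly at random, to an attribute or to the decision to wait. For a family $\mathcal G$ of impurity measures, two properties are distinguished.

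1. A criterion is a *fixed-bound criterion* if there is $C_0>0$ such that it chooses $i$ only when (1) holds for some $g\in\mathcal G$. No probabilistic guarantee is required. All criteria in [5], including the heuristic ones, are of this kind.
2. A criterion is *valid*, or *type-II* in the terminology of [5], if for every stream and every $n$ it chooses a wrong attribute with probability at most $\delta$. The attribute $i$ is right if $\Delta g_i>\max_{j\ne i}\Delta g_j$ for at least one $g\in\mathcal G$, and wrong otherwise.

The inequality in property 2 is strict, as in Theorems 1 and 2 of [5]. Otherwise a measure whose gains all vanish would justify any choice.

The $j$-th attribute *dominates* the $i$-th if $\Delta g_j\ge\Delta g_i$ for every impurity measure. This is Blackwell's order. An attribute is *undominated* if it is maximal in this order. Let $W$ be the Wasserstein-1 distance for the ground metric $\frac12\|\cdot\|_1$. The *separation* of a stream is

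$$\gamma(P)=\min\{W(\mu_i,\mu_j):\ i\text{ undominated},\ j\ne i\}.$$

It does not depend on $\mathcal G$. It vanishes exactly when an undominated attribute is tied with another attribute under all impurity measures.

For a given criterion, $N(\gamma)$ is the least $N\ge1$ such that an attribute is chosen with probability at least $1/2$ whenever $n\ge N$ and $\gamma(P)\ge\gamma$. If there is no such $N$, then $N(\gamma)=\infty$.

The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on $K$, $D$, $\delta$, $\mathcal G$, $C_0$ and $\varepsilon$, but not on the stream, $n$ or $\gamma$.

## III. Lower Bounds

In this section $\mathcal G$ is finite.

### A. Mirrored attributes

Only the first two classes are used, so a class distribution is identified with the probability $z$ of class 1. Put $\psi_g(z)=-g(z,1-z,0,\dots,0)$, which is a convex function, and let $[z]$ denote a unit mass at $z$.

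In the stream $P(x,r)$, class 1 has probability $x$, the attributes are independent given the class, and

$$\mu_1=\tfrac23[x-r]+\tfrac13[x+2r],\qquad \mu_2=\tfrac13[x-2r]+\tfrac23[x+r]. \tag{2}$$

The remaining attributes are constant. The pairwise distances between $\mu_1$, $\mu_2$ and $[x]$ all equal $4r/3$, so the separation exceeds $r$.

For a given $g$, let $V_-,V_0,V_+\ge0$ be the values of

$$V_r(z)=\frac{\psi_g(z+r)-2\psi_g(z)+\psi_g(z-r)}{r^2}$$

at $z=x-r,\ x,\ x+r$. Direct expansion gives

$$\Delta g_1=\tfrac{r^2}{3}(2V_0+V_+),\qquad \Delta g_2=\tfrac{r^2}{3}(2V_0+V_-), \tag{3}$$

$$M_g:=V_{2r}(x)=\tfrac14(V_-+2V_0+V_+). \tag{4}$$

Put $\xi_g=|V_+-V_-|/M_g$, with $\xi_g=0$ if $M_g=0$. Then

$$|\Delta g_1-\Delta g_2|=\tfrac13r^2M_g\xi_g,\qquad \max(\Delta g_1,\Delta g_2)\le\tfrac43r^2M_g. \tag{5}$$

Let $z_g$ be the least $z$ such that $\psi_g$ is affine on $[z,1]$. Fix a closed interval $J\subset(0,1)$ of positive length which contains no $z_g$. If $\psi_g$ is not affine on $J$, then $z_g>\max J$. Hence there is $\beta>0$ such that all these $g$ satisfy

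$$\psi_g(1)-\psi_g(x)-\psi_g'(x+)(1-x)\ge\beta\qquad(x\in J). \tag{6}$$

Indeed, the left side is nonincreasing in $x$ and positive at $\max J$. From now on it is assumed that $[x-4r,x+4r]\subset J$.

**Lemma 1.** *Let $r$ be sufficiently small and $0<\lambda\le1$. Suppose that $\min(M_g,\xi_g^2)\le\lambda$ for all $g\in\mathcal G$. Then every type-II criterion has $N(r)\ge c/(\lambda r^2)$.*

*Proof:* A stream $P'$ is obtained from $P=P(x,r)$ by two changes, which preserve the class distribution and conditional independence.

i) The distances of the atoms of $\mu_2$ from $x$ are multiplied by $1+\sqrt\lambda$.

ii) The third attribute receives a child of probability $\omega=4\lambda r^2/(3\beta)$ which contains only class 1.

We claim that attribute 1 is wrong for $P'$. Fix $g\in\mathcal G$.

Suppose first that $\xi_g^2\le\lambda$. The numbers $2V_0+V_\pm$ have average at least $2M_g$ and differ by at most $M_g$, so both are at least $M_g$. By (3) and (5), $\Delta g_1\le(1+\sqrt\lambda)\Delta g_2$ under $P$. The gain is a convex function of the stretching factor and vanishes at factor zero. Therefore change i) multiplies $\Delta g_2$ by at least $1+\sqrt\lambda$, and attribute 2 becomes at least as good as attribute 1.

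Suppose now that $\xi_g^2>\lambda$. Then $0<M_g\le\lambda$, so $\psi_g$ is not affine on $J$. Subtracting from $\psi_g$ its right tangent at $x$ and using (6) shows that the third attribute has gain at least $\omega\beta=\frac43\lambda r^2$. By (5) this is at least $\Delta g_1$. The claim follows.

Change i) moves the joint probabilities of attribute 2 and the two classes by $O(\sqrt\lambda\,r)$, and these probabilities are bounded away from zero. Its Kullback–Leibler divergence per element is therefore at most $C\lambda r^2$. Change ii) affects an element with probability $\omega$. By Pinsker's inequality, the total variation distance between samples of size $n$ from $P$ and $P'$ is at most $C\sqrt{n\lambda r^2}+n\omega$. This is below $1/10$ for $n\le c/(\lambda r^2)$.

For such $n$, attribute 1 is chosen under $P$ with probability below $\delta+1/10$. The same argument applies to attribute 2. All other attributes are wrong for $P$ itself. The probability of any split is thus below $3\delta+1/5\le1/2$. ∎

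**Lemma 2.** *Let $r$ and*

$$L=\max_{g\in\mathcal G}\big(\psi_g'((x+4r)+)-\psi_g'((x-4r)-)\big)$$

*be sufficiently small, and let $0<\tau\le1$. Suppose that $M_g\xi_g\le\tau$ for all $g\in\mathcal G$. Then every fixed-bound criterion has $N(r)\ge c/(\tau^2r^4)$.*

*Proof:* Take $n=\lfloor C_0^2/(\tau^2r^4)\rfloor$. By (5), $|\Delta g_1-\Delta g_2|\le C_0/(3\sqrt n)$.

The weights in (2) are at least $1/3$. By Chebyshev's inequality, there is an absolute constant $A$ such that, with probability at least $3/4$, the empirical weights, atoms and class frequency are all within $A/\sqrt n$ of their true values. For small $r$ we have $A/\sqrt n\le r$.

After subtraction of a supporting line at $x$, the function $\psi_g$ is $L$-Lipschitz and bounded by $L$ on $[x-4r,x+4r]$. On the above event, $|\Delta g_i(S)-\Delta g_i|\le4AL/\sqrt n$ for $i=1,2$ and all $g$.

The other attributes have empirical gain zero. Hence the two highest empirical gains differ by at most $(C_0/3+8AL)/\sqrt n$, and (1) fails if $L\le C_0/(12A)$. ∎

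In both lemmas, the meaning of "sufficiently small" does not depend on $\lambda$ or $\tau$.

### B. Smooth impurity measures

A finite family is called *smooth* if all functions $\psi_g$ are three times continuously differentiable on some common subinterval of $(0,1)$. The family consisting of the entropy, the Gini index and the misclassification error is an example.

**Theorem 1** (Lower bounds for smooth families)**.** *Let $\mathcal G$ be finite and smooth, and let $\gamma$ be sufficiently small. Every fixed-bound criterion has $N(\gamma)\ge c\gamma^{-6}$, and every type-II criterion has $N(\gamma)\ge c\gamma^{-4}$. If $\mathcal G$ consists of the Gini index and the misclassification error, then $N(\gamma)=\infty$ in both cases.*

*Proof:* Choose $J$ inside the interval of smoothness. Shrink it so that each $\psi_g$ is either affine on $J$ or has a positive second derivative on $J$. Let $x$ be its midpoint and $r=\gamma$. Then $L$, $M_g\xi_g$ and $\xi_g$ are all $O(r)$. Lemma 2 with $\tau=Cr$ and Lemma 1 with $\lambda=Cr^2$ give the two bounds.

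On $(1/2,1)$ the Gini index is quadratic and the misclassification error is affine. So $\xi_g=0$ for both, and $\tau$ and $\lambda$ can be taken arbitrarily small. ∎

### C. Arbitrary impurity measures

The second derivative of a concave function may oscillate at every scale, or may be a singular measure. The next theorem limits what can be gained from such behavior.

**Theorem 2** (Lower bounds for all finite families)**.** *Let $\mathcal G$ be any finite family of impurity measures. Every fixed-bound criterion satisfies*

$$\sum_{j\ge1}\frac{16^j}{N(2^{-j})}<\infty. \tag{7}$$

*Every type-II criterion satisfies, for all $\alpha>0$,*

$$\sum_{j\ge1}\left(\frac{4^j}{N(2^{-j})}\right)^{1+\alpha}<\infty. \tag{8}$$

*Proof:* The class probability is chosen by a random walk. Put $r_j=2^{-j}$, take $j_0$ with $12r_{j_0}\le|J|$, and let $x_{j_0}$ be the midpoint of $J$. Define

$$x_{j+1}=x_j+r_j\zeta_j,$$

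where the $\zeta_j$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. All intervals $[x_j-4r_j,x_j+4r_j]$ lie in $J$. Let $M_{g,j}$, $\xi_{g,j}$ and $L_j$ refer to the stream $P(x_j,r_j)$.

Given $x_j$, the number $M_{g,j+1}$ equals $V_-,V_0,V_+$ with probabilities $\frac14,\frac12,\frac14$. By (4), $(M_{g,j})_j$ is a nonnegative martingale, so it is almost surely bounded. If $M_{g,j}>0$, the ratio $M_{g,j+1}/M_{g,j}$ lies in $[0,4]$. It has conditional mean 1 and conditional variance at least $\xi_{g,j}^2/8$.

For $0<\alpha<1$ there is $c_\alpha>0$ such that

$$t^\alpha\le1+\alpha(t-1)-c_\alpha(t-1)^2\qquad(0\le t\le4).$$

Consequently

$$E\big[M_{g,j+1}^\alpha\mid x_j\big]\le M_{g,j}^\alpha-\frac{c_\alpha}{8}M_{g,j}^\alpha\xi_{g,j}^2 .$$

Taking expectations and summing over $j$ shows that, almost surely,

$$\sum_jM_{g,j}^\alpha\xi_{g,j}^2<\infty. \tag{9}$$

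Each $\zeta_j$ is distributed as the average of two independent signs. So $\lim x_j$ is distributed as a sum of two independent uniform variables. Almost surely it is a point of differentiability of every $\psi_g$, and then $L_j\to0$.

Fix a realization with all these properties, for all $g\in\mathcal G$ and all rational $\alpha\in(0,1)$. Put

$$\tau_j=2^{-j}+\max_gM_{g,j}\xi_{g,j},\qquad \lambda_j=2^{-j}+\max_g\min(M_{g,j},\xi_{g,j}^2).$$

Boundedness of the martingales and (9) give $\sum\tau_j^2<\infty$. Since $\min(M,\xi^2)^{1+\alpha}\le M^\alpha\xi^2$, also $\sum\lambda_j^{1+\alpha}<\infty$ for every $\alpha>0$.

For large $j$, Lemma 2 gives $16^j/N(2^{-j})\le C\tau_j^2$ for a fixed-bound criterion. Lemma 1 gives $4^j/N(2^{-j})\le C\lambda_j$ for a type-II criterion. ∎

The divergence of the harmonic series gives the following consequence.

**Corollary 1** (Limit of finite hybrids)**.** *For a finite family, no fixed-bound criterion has $N(\gamma)=O(\gamma^{-4}\ln(1/\gamma))$, and no type-II criterion has $N(\gamma)=O(\gamma^{-2}\ln^{1-\varepsilon}(1/\gamma))$ with $\varepsilon>0$.*

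## IV. Splitting Criteria Attaining the Bounds

### A. Cubic polynomials

The problem is first solved on a line. Let $\mu\ne\mu'$ be probability measures on $[0,1]$, each with at most two atoms, with a common mean $x$ and standard deviations $a,a'$. Write

$$d=W(\mu,\mu'),\quad s=a+a',\quad \sigma(\psi)=\int\psi\,d(\mu-\mu'),\quad \sigma_k=\sigma\big((z-x)^k\big).$$

Comparison with $[x]$ shows that $d\le s\le1$.

Let $\rho:(0,1]\to(0,1]$ be nondecreasing. A finite system of convex functions $\psi_l$ on $[0,1]$ with 1-Lipschitz derivatives is said to have *resolution* $\rho$ if all such pairs satisfy

$$\max_l|\sigma(\psi_l)|\ge c\,s\,d\,\rho(d). \tag{10}$$

Both systems below contain $z^2/2$. If $a$ and $a'$ differ by a factor greater than 2, then $|\sigma_2|=s|a-a'|\ge sd/3$, and (10) holds. It remains to treat *balanced* pairs, for which $a,a'\ge s/3$. For these, let $I$ and $I'$ be the closed intervals spanned by the atoms of $\mu$ and $\mu'$. The measures are labelled so that the lengths of these intervals satisfy

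$$\ell\ge\ell'\ge2s/3. \tag{11}$$

The next lemma is a scale-dependent form of moment comparison (cf. [11]).

**Lemma 3.** *Every balanced pair satisfies*

$$\ell'd\le10|\sigma_2|+4|\sigma_3|/\ell. \tag{12}$$

*The system $\{z^2/2,\ z^3/6\}$ has resolution $\rho(d)=d$.*

*Proof:* Let $z_0\le z_1<x<z_2\le z_3$ be the four atoms. Then $z_2-z_0\ge\ell'$, $z_3-z_1\ge\ell'$ and $z_3-z_0\ge\ell$. The divided differences of a smooth 1-Lipschitz function $f$ therefore satisfy

$$|f[z_0,z_1,z_2]|\le\frac2{\ell'},\qquad |f[z_0,\dots,z_3]|\le\frac4{\ell\ell'}.$$

Since $\sigma$ vanishes on affine functions, Newton's interpolation formula gives

$$\sigma(f)=f[z_0,z_1,z_2]\,\sigma_2+f[z_0,\dots,z_3]\,\big(\sigma_3+(3x-z_0-z_1-z_2)\sigma_2\big).$$

Here $|3x-z_0-z_1-z_2|\le2\ell$. Taking the supremum over $f$ yields (12).

By (11) and (12), $10(|\sigma_2|+|\sigma_3|)\ge\ell\ell'd\ge\frac49sd^2$. Finally, $\sigma_2=\sigma(z^2)$ and $\sigma_3=\sigma(z^3)-3x\sigma(z^2)$. ∎

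### B. Impurity measures with oscillating curvature

Theorem 2 indicates what a better system must look like. Its second derivatives should oscillate at every point and every scale, with amplitudes that are barely square summable. In addition, their local averages at two very different scales must never come too close to each other.

**Lemma 4.** *For every $0<\varepsilon\le1$ there is a finite system with resolution $\rho(d)=\ln^{-1/2-\varepsilon}(3/d)$.*

*Proof:* Put

$$\kappa=\varepsilon/3,\quad \eta_k=(k+1)^{-1/2-\kappa},\quad k_0=12000,\quad k_1=k_0+13,\quad \Lambda=2^{k_0+2}.$$

*Step 1: grids.* For $t=0,1,2$, bisect repeatedly the interval $[-\Lambda/6,5\Lambda/6)-t\Lambda/3$. This gives three binary trees of cells, called grids. Cells of level $k$ have length $\Lambda2^{-k}$. Since $3$ does not divide $2^k$, the level-$k$ endpoints of different grids are at least $\Lambda2^{-k}/3$ apart.

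The *level* of a closed interval $I\subset[0,1]$ of positive length is the largest $k$ with $\Lambda2^{-k}>3|I|$. It is at least $k_0$, and cells of this level have length at most $6|I|$. In at least two of the three grids, $I$ lies in a single cell of its level. We then say that $I$ *fits* the grid.

*Step 2: anchors.* Let $\mathcal B=\{2,4,16,256,\dots\}$, where each element is the square of the previous one. The number $0$ is an *anchor* of every level. An integer $b>0$ is an anchor of level $k$ if some $B\in\mathcal B$ satisfies

$$B\mid b,\qquad b^\kappa\le B,\qquad b\le k<b+3B.$$

These conditions force $B\le k<4b\le B^{2+1/\kappa}$. So for a given $k$ at most $1+\log_2(2+1/\kappa)$ values of $B$ occur, and each gives at most three anchors. Note that an anchor $b$ of $k$ is also an anchor of all levels between $b$ and $k$.

*Step 3: construction.* Fix a grid. For a cell $Q$, let $\chi_Q$ equal $1$ on its right half, $-1$ on its left half and $0$ elsewhere. Write $\eta_Q=\eta_k$ if $Q$ has level $k$. Unit vectors $e_Q\in\mathbb R^m$ are chosen one at a time, level by level, and they define

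$$X_k=\sum_{\operatorname{level}(Q)<k}\eta_Q\chi_Qe_Q .$$

This function is constant on each cell $Q$ of level $k$. For such a cell, $e_Q$ is chosen orthogonal to

- the value of $X_k-X_b$ on $Q$, for every anchor $b$ of $k$, and
- all previously chosen $e_{Q'}$ with $Q'$ at distance at most $2k_1$ from $Q$ in the tree.

The number of constraints is bounded independently of $Q$, so a finite dimension $m=m(\varepsilon)$ suffices. By the Pythagorean theorem, at every point

$$|X_k-X_b|^2=\sum_{b\le t<k}\eta_t^2\qquad\text{if $b$ is an anchor of $k$.} \tag{13}$$

Taking $b=0$ shows that the $X_k$ are uniformly bounded. Their increments are orthogonal in $L^2$, so they converge in $L^2$ to a bounded function $f$. Put

$$\Psi(z)=\int_0^1(z-u)_+f(u)\,du.$$

The system consists of $z^2/2$ and the functions $z^2/4+\Psi_l/(2\|f\|_\infty)$, for all coordinates $l$ and all three grids. Their second derivatives lie in $[0,1]$.

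Consider a balanced pair, and let $i\le j$ be the levels of $I$ and $I'$. By (11), $j\le C\ln(3/d)$. It therefore suffices to prove that, for one of the grids,

$$|\sigma_2|+|\sigma(\Psi)|\ge c\,s\,d\,j^{-1/2-3\kappa}. \tag{14}$$

*Step 4: tents.* Define

$$U(u)=\int(z-u)_+\,d\mu(z)-(x-u)_+,$$

and define $\widetilde U$ in the same way from $\mu'$. The graph of $U$ is a triangle with base $I$ and area $a^2/2$. For $H=U-\widetilde U$ we have $\sigma(\psi)=\int H\psi''$. The derivative of $H$ is the difference of the distribution functions of $\mu$ and $\mu'$, so the total variation of $H$ is $d$.

Let $\varphi$ be a continuous function of total variation $v$, supported in a cell $Q^*$ of level $k$. Put $\varphi_Q=\int\varphi\chi_Q$. Then

$$\int\varphi f=X_k|_{Q^*}\int\varphi+\sum_{Q\subset Q^*}\eta_Q\varphi_Qe_Q, \tag{15}$$

$$\sum_{\operatorname{level}(Q)=k+t}|\varphi_Q|\le2^{-t-1}|Q^*|\,v. \tag{16}$$

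Inequality (16) holds because $|\varphi_Q|$ is at most $|Q|/2$ times the variation of $\varphi$ on $Q$.

*Step 5: comparable scales, $j-i<k_0$.* In this case $\ell'\ge2^{-k_0}\ell$. Take a grid which the interval $I\cup I'$ fits. Let $Q^*$ be the corresponding cell, $k\le j$ its level and $u^*$ its midpoint. Then $|Q^*|\le12\ell$. Put $\Gamma^2=\sum_{Q\subset Q^*}H_Q^2$.

On $Q^*$ we have $u-u^*=\sum_{Q\subset Q^*}|Q|\chi_Q(u)/4$, and $\sum_{Q\subset Q^*}|Q|^2=2|Q^*|^2$. The Cauchy–Schwarz inequality gives $|\int(u-u^*)H|\le5\ell\Gamma$. Moreover $\sigma_2=2\int H$, $\sigma_3=6\int(u-x)H$ and $|x-u^*|\le6\ell$. Hence $|\sigma_3|\le30\ell\Gamma+18\ell|\sigma_2|$, and (12) becomes

$$\ell'd\le82|\sigma_2|+120\Gamma. \tag{17}$$

By (16), the sum of $|H_Q|$ over the levels at least $k+k_1$ is at most $12\ell d\,2^{-k_1}\le\ell'd/600$. The vectors $e_Q$ of the remaining cells in $Q^*$ are orthonormal. Therefore (15) gives

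$$|\sigma(\Psi)|+C|\sigma_2|\ge\eta_{k+k_1}\big(\Gamma-\ell'd/300\big).$$

Together with (17), this yields $|\sigma_2|+|\sigma(\Psi)|\ge c\,\eta_{j+k_1}\ell'd$. By (11), inequality (14) follows.

*Step 6: distant scales, $j-i\ge k_0$.* Take a grid which both $I$ and $I'$ fit. Define the local averages

$$R_i=\frac2{a^2}\int Uf,\qquad R_j=\frac2{a'^2}\int\widetilde Uf.$$

They will be separated by their distances from the value of $X_b$ at a suitable anchor $b$.

Let $B$ be the least element of $\mathcal B$ with $B\ge\max(j-i,j^\kappa)$. Then

$$\sqrt B\le(j-i)j^\kappa. \tag{18}$$

Put $b=B\lfloor i/B\rfloor$. Then $j<b+2B$, and $b$ is an anchor of all levels from $b$ to $j+B$. If $b>0$, then $j<3b$ and so $\eta_b\le3\eta_j$.

Write $Z=X_b(x)$, and $Y_k=X_k(x)-Z$ for $k\in\{i,j\}$. The two normalized triangles have total variations $4/\ell$ and $4/\ell'$. For each of them the right side of (16) is at most $12\cdot2^{-t}$. Hence

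$$|R_k-X_k(x)|\le24\eta_k.$$

Consider a cell $Q$ of level $k+t$ inside the level-$k$ cell containing $x$. We claim that $|\langle e_Q,Y_k\rangle|\le3t\eta_k$. If $b$ is an anchor of $k+t$, then $e_Q$ is orthogonal to the value of $X_{k+t}-X_b$ on $Q$, which is within $t\eta_k$ of $Y_k$. Otherwise $b>0$ and $t>B$, and (13) gives $|Y_k|\le\sqrt{2B}\,\eta_b\le3t\eta_k$. This proves the claim.

Summing in (15) gives $|\langle R_k-X_k(x),Y_k\rangle|\le72\eta_k^2$. Consequently

$$\big|\,|R_k-Z|^2-|Y_k|^2\big|\le720\eta_k^2. \tag{19}$$

Since $i\ge k_0$, we have $\eta_t\ge\eta_i/2$ for $t<i+k_0$. By (13),

$$|Y_j|^2-|Y_i|^2=\sum_{i\le t<j}\eta_t^2\ge3000\,\eta_i^2 .$$

The two errors in (19) use up less than half of this sum. Thus

$$|R_j-Z|^2-|R_i-Z|^2\ge\tfrac12(j-i)\eta_j^2. \tag{20}$$

Both norms in (20) are at most $Cj^\kappa\sqrt B\,\eta_j$. For $b>0$ this follows from (13) and $\eta_b\le3\eta_j$. For $b=0$ the norms are bounded, while $j<2B$ gives $j^\kappa\sqrt B\,\eta_j\ge c$. Dividing (20) by the sum of the norms and using (18), we obtain

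$$|R_j-R_i|\ge c\,\eta_jj^{-2\kappa}.$$

Finally, $2\sigma(\Psi)=a^2(R_i-R_j)+\sigma_2R_j$, where $|R_j|\le C$ and $a^2\ge sd/9$. This proves (14). ∎

### C. Hybrid splitting criteria

Two more lemmas are needed to pass to $K$ classes, $D$ attributes and finite samples.

**Lemma 5.** *For all $m$ and $q$ there are a finite set $\Theta\subset[0,1]^m$ and $c>0$ with the following property. For any $q$ vectors in $\mathbb R^m$, some $\theta\in\Theta$ satisfies $|\langle\theta,v\rangle|\ge c|v|$ for each of these vectors $v$.*

*Proof:* Take $q(m-1)+1$ distinct points of the curve $(1,t,\dots,t^{m-1})$, $t\in[0,1]$. A nonzero vector is orthogonal to at most $m-1$ of them. So $\max_\theta\min_v|\langle\theta,v\rangle|$ is a positive continuous function on the compact set of $q$-tuples of unit vectors. ∎

A vector $\theta\in[0,1]^K$ and a continuous convex function $\psi$ on $[0,1]$ define the impurity measure

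$$g(p)=\sum_kp_k\psi(\theta_k)-\psi(\langle\theta,p\rangle). \tag{21}$$

It is nonnegative and vanishes in pure nodes. Let $a_i$ be the standard deviation of $\langle\theta,p\rangle$ under $\mu_i$, and let $a_i(S)$ be its empirical value. Put

$$h=\sqrt{\frac{2K\ln(4KD/\delta)}{n}} .$$

For an attribute, let $T=(T_{bk})$ be the table of joint probabilities of child $b$ and class $k$, and let $\widehat T$ be the empirical table. Let $\mathcal E$ be the event that $\|\sqrt{\widehat T}-\sqrt T\|_2\le h$ for every attribute, with square roots taken entrywise.

**Lemma 6.** *The event $\mathcal E$ has probability at least $1-\delta$. On this event, for all $i$, all $\theta$ and all convex $\psi$ with 1-Lipschitz derivative, $|a_i(S)-a_i|\le2h$ and*

$$|\Delta g_i(S)-\Delta g_i|\le\min\big\{h,\ 2h\min(a_i,a_i(S))+2h^2\big\}.$$

*Proof:* For one entry, $\Pr\big(|\sqrt{\widehat T_{bk}}-\sqrt{T_{bk}}|>t\big)\le2\exp(-nt^2)$ by [18]. A union bound over the $2KD$ entries proves the first statement.

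For any positive table, not necessarily normalized, put

$$w_b=\sum_kT_{bk},\qquad z_b=\frac1{w_b}\sum_kT_{bk}\theta_k,\qquad x=\frac{\sum_bw_bz_b}{\sum_bw_b},$$

$$F=\sum_bw_b\big(\psi(z_b)-\psi(x)\big),\qquad a^2=\sum_bw_b(z_b-x)^2 .$$

For a probability table, $F$ is the gain. Differentiation gives

$$\left|\frac{\partial F}{\partial T_{bk}}\right|=\left|\int_x^{z_b}(\theta_k-u)\psi''(u)\,du\right|\le|z_b-x| .$$

So the gradient of $F$ with respect to $\sqrt T$ has norm at most $2a$. The choice $\psi=z^2/2$ gives $F=a^2/2$, which shows that $a$ is 2-Lipschitz in $\sqrt T$.

On the segment from $\sqrt T$ to $\sqrt{\widehat T}$ the total mass is at most 1, so $a\le1/2$ there. Integration along this segment gives both bounds. Tables with zero entries follow by continuity. ∎

**Theorem 3** (Type-II hybrid criteria)**.** *Suppose that a finite system with resolution $\rho$ exists. Then there is a finite family $\mathcal G$ of measures (21), built from nonnegative combinations of its functions, for which the following two criteria are type-II. They choose an attribute $i$ if, for some $g\in\mathcal G$ and all $j\ne i$, respectively*

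$$\Delta g_i(S)-\Delta g_j(S)>2h, \tag{22}$$

$$\Delta g_i(S)-\Delta g_j(S)>2h\big(a_i(S)+a_j(S)\big)+4h^2. \tag{23}$$

*The fixed-bound criterion (22) has $N(\gamma)\le C\gamma^{-4}\rho(c\gamma)^{-2}$. Criterion (23) has $N(\gamma)\le C\gamma^{-2}\rho(c\gamma)^{-2}$.*

*Proof:* Let the system be $\psi_1,\dots,\psi_m$. Apply Lemma 5 with $q=4D^2$ in dimensions $K$ and $m$, obtaining sets $\Theta_1$ and $\Theta_2$. The family consists of the measures (21) with $\theta\in\Theta_1$ and $\psi=m^{-1}\sum_l\vartheta_l\psi_l$, $\vartheta\in\Theta_2$. By Lemma 6, neither criterion chooses a wrong attribute on $\mathcal E$.

Let $\gamma(P)\ge\gamma$. Choose $\theta\in\Theta_1$ for the differences between all atoms of $\mu_1,\dots,\mu_D$. The projection $p\mapsto\langle\theta,p\rangle$ is injective on these atoms and shortens their distances by at most a constant factor. Couplings of the projected measures lift to couplings of the original ones. So the distances $d_{ij}$ between the projected measures satisfy $d_{ij}\ge cW(\mu_i,\mu_j)$.

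Next choose $\vartheta\in\Theta_2$ for the vectors $(\sigma(\psi_l))_l$ of all projected pairs. Put $s_{ij}=a_i+a_j$. By (10), the resulting measure $g$ satisfies

$$|\Delta g_i-\Delta g_j|\ge c\,s_{ij}d_{ij}\rho(d_{ij})\qquad\text{whenever }d_{ij}>0 .$$

The largest gain is attained by some undominated attribute $i$. For this $i$ and all $j\ne i$,

$$\Delta g_i-\Delta g_j\ge c\,s_{ij}\gamma\rho(c\gamma),\qquad s_{ij}\ge c\gamma .$$

On $\mathcal E$, condition (22) holds if these differences exceed $4h$. This is the case for $h\le c\gamma^2\rho(c\gamma)$. Condition (23) holds if they exceed $4s_{ij}h+16h^2$. This is the case for $h\le c\gamma\rho(c\gamma)$. Solving for $n$ completes the proof. ∎

Both criteria use only the counts already stored by the Online Decision Tree of [5]. Combining Theorem 3 with Lemmas 3 and 4 gives the counterparts of the lower bounds.

**Corollary 2** (Optimal smooth hybrid)**.** *There is a finite family of polynomial impurity measures of degree at most three for which (22) has $N(\gamma)=O(\gamma^{-6})$ and (23) has $N(\gamma)=O(\gamma^{-4})$.*

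**Corollary 3** (Nearly optimal finite hybrid)**.** *For every $\varepsilon>0$ there is a finite family, depending only on $K$, $D$ and $\varepsilon$, for which (22) has $N(\gamma)=O(\gamma^{-4}\ln^{1+\varepsilon}(1/\gamma))$ and (23) has $N(\gamma)=O(\gamma^{-2}\ln^{1+\varepsilon}(1/\gamma))$.*

*Remark 2:* The measures (21) are in general not symmetric in the classes. Some asymmetry is needed to separate the attributes (2), because for $x=1/2$ they have equal gains under every symmetric measure.

The last theorem shows that the losses in Theorem 2 are caused by the finiteness of the family.

**Theorem 4** (Infinite hybrid)**.** *There is an infinite family with a fixed-bound type-II criterion for which $N(\gamma)=O(\gamma^{-2})$. For every family, every type-II criterion has $N(\gamma)\ge c\gamma^{-2}$ for small $\gamma$.*

*Proof:* Take all measures (21) in which $\psi$ is a finite sum $\sum_l\vartheta_l(z-u_l)_+$ with $u_l\in[0,1]$, $\vartheta_l\ge0$ and $\sum_l\vartheta_l\le1$. The gain corresponding to $(z-u)_+$ equals

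$$\sum_b\Big(\sum_kT_{bk}(\theta_k-u)\Big)_+-\Big(\sum_{b,k}T_{bk}(\theta_k-u)\Big)_+ .$$

On $\mathcal E$, every gain is therefore estimated with error at most $2\|\widehat T-T\|_1\le4h$. Criterion (22) with the bound $8h$ is thus type-II.

Choose $\theta$ as in Theorem 3. For each projected pair, the function $H(u)=\sigma((z-u)_+)$ vanishes outside the hull of the atoms and has at most three linear pieces inside it. Its total variation is $d_{ij}$, so $|H(u_{ij})|\ge d_{ij}/4$ at some point $u_{ij}$. Lemma 5, applied to the coefficients of the functions $(z-u_{ij})_+$, gives a member of the family with $|\Delta g_i-\Delta g_j|\ge c\,d_{ij}$ for all pairs. As before, a split is made on $\mathcal E$ once $h\le c\gamma$.

For the lower bound, compare $P(1/2,\gamma)$ with the stream in which the same children have the same probabilities but are independent of the class. In that stream every choice is wrong. The Kullback–Leibler divergence per element is $O(\gamma^2)$. By Pinsker's inequality, a split under $P(1/2,\gamma)$ has probability below $1/2$ for $n\le c\gamma^{-2}$. ∎

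## V. A Numerical Example

Table I shows the gains of the attributes (2) for $x=0.75$ and $r=0.1$. The first attribute produces children with class probabilities $0.65$ and $0.95$, and the second produces $0.55$ and $0.85$.

TABLE I. GAINS OF TWO MIRRORED ATTRIBUTES.

| Impurity measure | $\Delta g_1$ | $\Delta g_2$ | Difference as $r\to0$ |
|---|---|---|---|
| Misclassification error | 0 | 0 | 0 |
| Gini index | 0.040 | 0.040 | 0 |
| Entropy (bits) | 0.093 | 0.074 | order $r^3$ |
| $z-z^3$ | 0.047 | 0.043 | $4r^3$ |
| (21) with $\psi=(z-x-r)_+$ | 0.033 | 0 | $r/3$ |

The two splits are clearly different, yet neither component of the hybrids in [5] distinguishes them. A smooth third measure does, but only at third order. The last measure is a cost-weighted misclassification error, and it detects the difference at first order. However, its break point has to follow $x$ and $r$, which a finite family cannot do.

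## VI. Conclusions

The worst-case sample size of hybrid splitting criteria was studied for binary splits, fixed $K\ge2$ and fixed $D\ge3$. With the bound $C_0/\sqrt n$, the optimal exponent of $1/\gamma$ is 6 for finite smooth families and 4 for arbitrary finite families. Changing the constant $C_0$ cannot lower these exponents. The data-dependent bound (23) lowers them to 4 and 2, and no type-II criterion does better. For arbitrary finite families the critical power of the logarithm equals one in both settings.

Two questions remain open. The first is whether a type-II criterion based on a finite family can attain exactly $O(\gamma^{-2}\ln(1/\gamma))$. The second is how few measures suffice in Corollary 3. The family constructed here shows that the lower bounds are sharp, but it is far too large for practical use.

## References

[1] P. Domingos and G. Hulten, "Mining high-speed data streams," in *Proc. 6th ACM SIGKDD*, 2000, pp. 71–80.

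[2] L. Rutkowski, L. Pietruczuk, P. Duda, and M. Jaworski, "Decision trees for mining data streams based on the McDiarmid's bound," *IEEE Trans. Knowl. Data Eng.*, vol. 25, no. 6, pp. 1272–1279, 2013.

[3] R. De Rosa and N. Cesa-Bianchi, "Confidence decision trees via online and active learning for streaming data," *J. Artif. Intell. Res.*, vol. 60, pp. 1031–1055, 2017.

[4] L. Rutkowski, M. Jaworski, L. Pietruczuk, and P. Duda, "A new method for data stream mining based on the misclassification error," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, no. 5, pp. 1048–1059, 2015.

[5] M. Jaworski, P. Duda, and L. Rutkowski, "New splitting criteria for decision trees in stationary data streams," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 6, 2018.

[6] P.-H. Pham *et al.*, "MIST: Reliable streaming decision trees for online class-incremental learning via McDiarmid bound," arXiv:2605.11617, 2026.

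[7] S. I. Amoukou, S. Mishra, and M. Veloso, "Correcting split selection in online decision trees via anytime-valid inference," arXiv:2605.31239, 2026.

[8] K. Köbschall, S. Buschjäger, S. Mücke, L. Hartung, and S. Kramer, "Efficient online decision trees with Rademacher bounds," arXiv:2612.18695, 2026.

[9] D. Zimmermann, "Asymmetric impurity functions, class weighting, and optimal splits for binary classification trees," arXiv:1904.12465, 2019.

[10] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, 2018.

[11] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[12] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *Proc. NeurIPS*, 2023.

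[13] Y. Davidson and N. Dym, "On the Hölder stability of multiset and graph neural networks," in *Proc. ICLR*, 2025.

[14] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[15] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, pp. 383–396, 1954.

[16] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, pp. 429–448, 1983.

[17] T. Tao, "Embedding the Heisenberg group into a bounded-dimensional Euclidean space with optimal distortion," *Rev. Mat. Iberoam.*, vol. 37, 2021.

[18] M. Okamoto, "Some inequalities relating to the partial sum of binomial probabilities," *Ann. Inst. Statist. Math.*, vol. 10, pp. 29–35, 1959.
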